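# Order limitations of monotonic tracking systems over all linear controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a linear control system needs in order to track a step monotonically with a prescribed decay rate. The plant is a known continuous-time single-input single-output system for which this task is feasible, and every proper linear time-invariant controller is allowed. We first show that replacing monotonicity by a magnitude inequality on the closed-loop transfer function changes the minimum closed-loop order by at most an absolute factor. We then give an explicit formula for this order in terms of the plant order and zeros. The formula is correct up to absolute constants when the zeros are not crowded, and up to a further logarithm of their number in general. The logarithm cannot be removed from this formula. As a consequence, the non-minimum-phase zeros of every stable system of order $n$ with a non-zero monotonic step response obey the sum rule $\sum(\operatorname{Re}z/\operatorname{Im}z)^2\le Cn^2$. For zeros whose real parts are at least an octave apart, this rule and the plant order determine the minimum closed-loop order up to absolute constants.

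**Index Terms.** Monotonic tracking, Controller order, Non-minimum-phase zeros, Externally positive systems, Fundamental limitations.

## I. Introduction

A performance bound is fundamental when no controller can beat it. Bode's sensitivity integral is the standard example: it does not depend on the controller structure, and it says how the costs of several unstable poles add up [1]. We look for bounds of this kind on the order of a control system whose step response has neither overshoot nor undershoot.

### A. Monotonic tracking systems

Darbha [2] proved that some two-parameter controller achieves monotonic tracking if and only if the plant has no real non-negative zero. Other work treats state feedback for multivariable plants [3] and tuning rules for low-order plants [4].

The closest study to ours is that of Taghavian [5], who asked how the plant zeros, the controller order and the decay rate limit one another. He gave an exact feasibility test for controllers that add no zeros to the closed loop and whose order is at least the plant order minus one. In that class, a single right half-plane pair $a\pm ib$ requires more than $2+(a/b)^2$ closed-loop poles. For a plant with $m$ zeros, about $m+\sum_j(a_j/b_j)^2$ poles suffice, where the sum runs over the right half-plane pairs.

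These results leave open what a general controller can achieve. Such a controller may add any number of zeros, so a lower bound must hold for every choice of them.

### B. The role of non-minimum-phase zeros

The main difficulty is to understand how the costs of different zeros combine. A classical relative of this question asks for the lowest degree of a polynomial that has non-negative coefficients and prescribed roots. It goes back to Poincaré [6]. Curtiss' bound [7] adds one term for each root, and it is the best bound that uses only the arguments of the roots [8]. Exact answers are known in low degree [9], and Obrechkoff's inequality [10] gives a lower bound by counting roots in sectors.

A polynomial with non-negative coefficients satisfies $|f(z)|\le f(|z|)$. De Angelis [11] and Michelen and Sahasrabudhe [12] showed that a strict form of this inequality, with conditions on the outer coefficients, makes the coefficients of high powers of $f$ non-negative. Bergweiler and Eremenko [13] used [11] to describe the limiting zero distributions of polynomials with positive coefficients. The required power in these results depends on $f$. To bound a controller order, we need a power that does not depend on the system.

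### C. Contributions

For simplicity we state the results here with stability as the only requirement on the poles. Consider a proper plant of order $n_{\rm o}$ with $m$ zeros, none of them real and non-negative. Let $a_j\pm ib_j$, with $a_j,b_j>0$, be its zeros in the open right half-plane. Let $n^\star$ be the least closed-loop order at which some linear controller achieves monotonic tracking.

1. **A magnitude criterion (Theorem 1).** A non-negative impulse response forces $|H(x+iy)|\le H(x)$ to the right of all poles. We prove a converse. If $H$ has order $n$ and satisfies this inequality, then a series filter of order at most $Cn$ makes its impulse response non-negative, without slowing its decay rate. The inequality therefore determines $n^\star$ up to an absolute factor, for every such plant.

2. **An explicit formula (Theorem 2).** Put
$$
\Psi=\min_{k_j\in\{1,2,\dots\}}\ \sup_{x>0}\ \sum_j\frac{k_jx^2}{(x-a_j)^2+k_j^2b_j^2}.\tag{1}
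$$
Then $c\,(n_{\rm o}+\Psi/\lambda)\le n^\star\le C\,(n_{\rm o}+\Psi)$. The number $\lambda$ measures uneven crowding of the zeros. It is at most $\max(1,\log_2m)$, and it equals one when the zeros are well separated relative to their imaginary parts. Both bounds are attained up to constants (Example 3).

3. **A sum rule and a square-root law (Corollaries 1 and 2).** Every solution of order $n$ satisfies $\sum_j(a_j/b_j)^2\le Cn^2$. If the $a_j$ are at least an octave apart, then $n^\star$ is comparable to
$$
n_{\rm o}+\Big(\sum_j(a_j/b_j)^2\Big)^{1/2}.
$$
For these plants the true cost of the zeros is the square root of the sum in [5].

The constants $c$ and $C$ are absolute. We have not optimized them, and the results are scaling laws rather than tuning rules.

The proofs borrow several ideas. The magnitude inequality is the ridge property of characteristic functions [14]. Obtaining positivity from powers by a saddle-point argument follows [11]–[13]. The link between variance and zeros near the real axis is studied in [15]. Our test functions are the Lipschitz weights of Beurling and Malliavin [16], and we use the nearest-point maximum principle of potential theory [17]. All the estimates that we need are proved below.

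### D. Organization

Section II states the problem and its relaxation. Section III shows that the two need comparable orders. Section IV derives the formula and its consequences, and Section V concludes. The longer proofs of lemmas are in the Appendix.

### E. Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. We write $t_+=\max(t,0)$. Zeros are listed with multiplicity, and $|Z|$ is the length of a list $Z$. The order of a proper rational function is its number of poles. A function is 1-Lipschitz if $|f(x)-f(x')|\le|x-x'|$.

## II. Monotonic tracking control

### A. Problem statement

The plant is $B_{\rm o}/A_{\rm o}$, where $B_{\rm o}\not\equiv0$ and $A_{\rm o}$ are coprime real polynomials of degrees $m\le n_{\rm o}$, with $n_{\rm o}\ge1$. Let $U$, $R$ and $Y$ be the plant input, the reference and the plant output. A linear time-invariant controller with $n_c$ states has the form
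$$
G(s)U(s)=N(s)R(s)-F(s)Y(s),\tag{2}
$$
where $G$ is its characteristic polynomial, $\deg G=n_c$, and $\deg N,\deg F\le n_c$. Conversely, every such triple has a realization with $n_c$ states. The controllers of [5] are those with constant $N$.

The closed-loop transfer function is
$$
H=\frac{B_{\rm o}N}{A},\qquad A=A_{\rm o}G+B_{\rm o}F .
$$
We require the loop to be well posed, so that $A$ has degree $n=n_{\rm o}+n_c$. We call $n$ the closed-loop order and denote by $\sigma$ the largest real part of a root of $A$.

**Problem 1.** Given the plant and $\alpha\ge0$, find a controller (2) such that

- (i) $\sigma<-\alpha$,
- (ii) the step response of $H$ is non-decreasing, starting from rest,
- (iii) $H(0)=1$.

Let $n^\star$ be the least closed-loop order of a solution. The minimum controller order is $n^\star-n_{\rm o}$. We impose no lower limit on $n_c$.

**Assumption 1.** The plant has no real zero in $[-\alpha,\infty)$.

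This assumption is in force throughout. It is necessary for feasibility, because a solution has a non-negative impulse response and hence $H(x)>0$ for all real $x\ge-\alpha$.

### B. Problem objectives

**Definition 1.** A proper real rational function is *externally positive* if its impulse response, including any impulse at $t=0$, is non-negative.

Objective (ii) says that $H$ is externally positive. This property is preserved by products and by real shifts of $s$. Pole placement then reduces Problem 1 to finding a suitable transfer function.

**Lemma 1.** *Let $E=B_{\rm o}N_1/A_1\not\equiv0$ be externally positive, where $N_1,A_1$ are real polynomials and all roots of $A_1$ have real part less than $-\alpha$. Then $n^\star\le\deg A_1+2n_{\rm o}$.*

*Proof.* Put $A=A_1(s)(s+\alpha+1)^{2n_{\rm o}}$ and $n=\deg A$. By coprimeness, $A_{\rm o}G+B_{\rm o}F=A$ has a solution with $\deg F<n_{\rm o}$. Since $\deg(B_{\rm o}F)<n$, we have $\deg G=n-n_{\rm o}$, which exceeds both $\deg F$ and $\deg N_1$. As $E(0)>0$, a positive multiple $N$ of $N_1$ gives $H(0)=1$. The resulting $H$ is a product of externally positive functions. ∎

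### C. A relaxed problem

**Definition 2.** A proper real rational function $H\not\equiv0$ is a *ridge function* if it has no pole in $\operatorname{Re}s>0$ and
$$
|H(x+iy)|\le H(x)\qquad(x>0,\ y\in\mathbb R).
$$

A non-zero externally positive function without poles in $\operatorname{Re}s>0$ is a ridge function, by the triangle inequality in the Laplace integral. The following problem is therefore a relaxation of Problem 1.

**Problem 2.** Solve Problem 1 with (ii) replaced by the condition $|H(x+iy)|\le H(x)$ for all $x>\sigma$ and $y\in\mathbb R$.

Let $n^\circ$ be the least closed-loop order of a solution to Problem 2. Then $n^\circ\le n^\star$.

## III. Feasibility

### A. Constraints on ridge functions

A ridge function $H$ is positive on $(0,\infty)$, since otherwise it would vanish on a vertical line. Put $\varphi(x)=\log H(x)$. The function $\log|H|$ is harmonic near the positive axis, and on each vertical line it is largest on that axis. Hence $\varphi''\ge0$. We call
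$$
d\nu_H=\varphi''(x)\,dx
$$
the *curvature* of $H$. Curvatures add when ridge functions are multiplied. The first lemma says that zeros near the positive axis require curvature.

**Lemma 2.** *Let $H$ be a ridge function, let $0<r<x$, and put $K=r\,\nu_H([x-r,x+r])$. Then*
$$
\left|\frac{H(s)}{H(x)}\,e^{-\varphi'(x)(s-x)}\right|\le e^K\qquad\text{for }|\operatorname{Re}s-x|\le r,\tag{3}
$$
*and $H$ has at most $2K$ zeros in the disc $|s-x|\le r/2$.*

*Proof.* With $x'=\operatorname{Re}s$, the logarithm of the left side of (3) is at most $\varphi(x')-\varphi(x)-\varphi'(x)(x'-x)\le K$. Jensen's formula on $|s-x|\le r$ then bounds the number of zeros in the smaller disc by $K/\log2$. ∎

The next lemma limits the curvature available at a given order, wherever the zeros are placed.

**Lemma 3.** *Let $H$ be a ridge function of order at most $n$, where $n\ge1$. If $X$ is 1-Lipschitz on $(0,\infty)$ and $0\le X(x)\le x$, then*
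$$
\int_0^\infty X\,d\nu_H\le72\,n\left(\pi+\int_0^\infty\frac{X(x)}{x^2}\,dx\right).
$$

*Proof.* See Appendix A. ∎

Now let $Z$ be a finite list of points $z_j=a_j+ib_j$ with $a_j,b_j>0$, and put $w_j=a_j/b_j$. Define $\Psi(Z)$ by (1), with $\Psi(\emptyset)=0$. Letting $x\to\infty$ shows that the supremum in (1) is at least $\sum_jk_j$, so the minimum is attained. It is also clear that
$$
\Psi(Z_1\cup Z_2)\le\Psi(Z_1)+\Psi(Z_2).\tag{4}
$$

To connect $\Psi$ with Lemma 3, call $\chi:\mathbb R\to[0,\infty)$ *admissible* if it is 1-Lipschitz and $\int\chi\le1$. Define
$$
\Phi(Z)=\sup_{\chi\text{ admissible}}\ \sum_jw_j\,\chi(\log a_j).
$$
An admissible function satisfies $\chi\le1$. Thus $X(x)=\frac12x\chi(\log x)$ meets the hypotheses of Lemma 3, and $\int X/x^2\,dx\le\frac12$. For this $X$, and for $H$ as in that lemma,
$$
\sum_jw_j\,\chi(\log a_j)=2\sum_j\frac{X(a_j)}{b_j},\qquad\int X\,d\nu_H\le Cn.\tag{5}
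$$

**Lemma 4.** $\Psi(Z)\le C\,(|Z|+\Phi(Z))$.

*Proof.* See Appendix B. ∎

### B. Construction of externally positive systems

The integers $k_j$ in (1) have a direct meaning. We extend each point $z_j$ to a vertical ladder of $k_j$ equally spaced zeros. A longer ladder uses more zeros, but it spreads the effect of $z_j$ over a wider range of $x$. All ladders share one multiple pole.

**Lemma 5.** *There are an absolute integer $C_1\ge3$ and an absolute constant $C_2$ with the following property. Let $k_j$ be positive integers, and let $T\ge1$ be an integer that bounds the sum in (1) for all $x>0$. Put*
$$
V(s)=s^{-C_1T}\prod_j\prod_{l=1}^{k_j}\big((s-a_j)^2+l^2b_j^2\big),\qquad
\Gamma(x)=\frac T{x^2}+\sum_j\frac1{|x-z_j|^2}.
$$
*Then $V$ is a strictly proper ridge function, and for every $x>0$,*
$$
|V(x+iy)|\le V(x)\,\big(1+\Gamma(x)y^2\big)^{-1/2}\qquad(y\in\mathbb R),\tag{6}
$$
$$
r\,\nu_V([x-r,x+r])\le C_2\qquad\big(0<r\le\tfrac12\Gamma(x)^{-1/2}\big).\tag{7}
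$$

*Proof.* See Appendix C. ∎

Estimates of this form make a fixed power externally positive.

**Lemma 6.** *For all $\delta,K>0$ there is an integer $p=p(\delta,K)\ge2$ with the following property. Let $E$ be a strictly proper ridge function with a pole at $0$. Suppose that for each $x>0$ there is $r\in(0,x)$ such that*
$$
|E(x+iy)|\le E(x)\Big(1+\frac{\delta^2y^2}{r^2}\Big)^{-1/2}\quad(y\in\mathbb R),\qquad r\,\nu_E([x-r,x+r])\le K.
$$
*Then $E^p$ is externally positive.*

*Proof.* See Appendix D. ∎

Taking $\delta=\frac12$ and $r=\frac12\Gamma(x)^{-1/2}\le x/2$, we find an absolute integer $p_0$ such that
$$
V^{p_0}\text{ is externally positive for every }V\text{ in Lemma 5.}\tag{8}
$$

### C. The magnitude criterion

**Theorem 1.**

*(a) Let $H$ be a ridge function of order at most $n$, where $n\ge1$. There is a proper real rational function $W\not\equiv0$ of order at most $Cn$ such that $HW$ is externally positive. Each pole of $W$ is either $0$ or a pole of $H$.*

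*(b) For every plant and every $\alpha\ge0$ satisfying Assumption 1, $\ n^\circ\le n^\star\le Cn^\circ$.*

*Proof.* (a) We place auxiliary points where the curvature $\nu=\nu_H$ is concentrated, and then apply Lemma 5 to them.

*Step 1: the auxiliary points.* Put $\varepsilon=1/48$ and
$$
\rho(x)=\max\big\{r\le\varepsilon x/\sqrt n:\ r\,\nu([x-r,x+r])\le1\big\}.
$$
Let $I(x)=[x-\rho(x),x+\rho(x)]$ and $\Omega=\{x>0:\rho(x)<\varepsilon x/\sqrt n\}$. By continuity, $\rho(x)\nu(I(x))=1$ on $\Omega$.

The function $x^2\varphi''(x)$ has limits at most $n$ at $0$ and at $\infty$. For very small or very large $x$, the choice $r=\varepsilon x/\sqrt n$ therefore gives $r\,\nu([x-r,x+r])\le8\varepsilon^2<1$. So $\Omega$ lies in a compact subset of $(0,\infty)$. Since $\varphi''$ is locally bounded, $\rho$ has a positive lower bound on $\Omega$.

Choose $x_1\in\Omega$ with $\rho(x_1)\le2\inf_\Omega\rho$. Discard every $x$ for which $I(x)$ meets $I(x_1)$, and repeat on the remaining set. The chosen intervals are disjoint, so the process stops after $M<\infty$ steps, with $M=0$ if $\Omega$ is empty. Write $\rho_j=\rho(x_j)$ and $I_j=I(x_j)$, and let $Z$ be the list of points $z_j=x_j+i\rho_j$.

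If $x$ is discarded at step $j$, then $\rho_j\le2\rho(x)$ and $|x-x_j|\le3\rho(x)$. Hence
$$
\min_j|x-z_j|^2\le13\rho(x)^2\qquad(x\in\Omega).\tag{9}
$$

*Step 2: $\Psi(Z)\le Cn$.* Let $X(x)=\max_j(2\rho_j-|x-x_j|)_+$. On the support of the $j$th term we have $x\ge x_j/2\ge2\rho_j$. Thus $X(x)\le x$ and
$$
\int\frac{X(x)}{x^2}\,dx\le16\sum_j\frac{\rho_j^2}{x_j^2}\le\frac{16\varepsilon^2M}n .
$$
Since $X\ge\rho_j$ on $I_j$, Lemma 3 gives $M\le\int X\,d\nu\le72\pi n+M/2$. So $M\le144\pi n$.

Next let $X$ come from an admissible $\chi$, as in (5). Then
$$
\frac{X(x_j)}{\rho_j}=X(x_j)\,\nu(I_j)\le\int_{I_j}X\,d\nu+1 .
$$
Summing over $j$ and using (5), we obtain $\Phi(Z)\le Cn$. Lemma 4 now gives $\Psi(Z)\le Cn$.

*Step 3: the filter.* Apply Lemma 5 with optimal $k_j$ and $T=\lceil\max(n,\Psi(Z))\rceil\le Cn$. We have $\Gamma(x)\ge\varepsilon^2/\rho(x)^2$ for every $x>0$. On $\Omega$ this follows from (9), and elsewhere it follows from $T\ge n$.

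Thus $r=\varepsilon\Gamma(x)^{-1/2}$ is at most $\rho(x)$. By (6), (7) and the definition of $\rho$, the product $E=HV$ satisfies both inequalities of Lemma 6 with $\delta=\varepsilon$ and $K=1+C_2$. It is strictly proper, and it has a pole at $0$ because $C_1T>n$. Hence $(HV)^p$ is externally positive for an absolute $p$. Take $W=H^{p-1}V^p$.

(b) Let $H=B_{\rm o}N/A$ solve Problem 2 with $\deg A=n^\circ$. Apply (a) to the ridge function $H(s+\sigma)$. Then $H(s)W(s-\sigma)$ is externally positive. Without cancelling factors, its numerator is divisible by $B_{\rm o}$, and its denominator has degree at most $Cn^\circ$ and roots in $\operatorname{Re}s\le\sigma<-\alpha$. Lemma 1 and $n_{\rm o}\le n^\circ$ complete the proof. ∎

Any lower bound on $n^\star$ that uses monotonicity thus follows, up to an absolute factor, from the magnitude inequality alone.

## IV. Fundamental limitations

From now on, the *critical list* $Z$ of the plant consists of the points
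$$
z_j=a_j+ib_j=z+\alpha,
$$
where $z$ runs over the plant zeros with $\operatorname{Re}z>-\alpha$ and $\operatorname{Im}z>0$. As in [5], the decay rate enters through this shift. We keep the notation $w_j=a_j/b_j$.

### A. Controller order

Tile the open first quadrant by the *boxes*
$$
Q=\{a+ib:\ x_Q-\ell_Q<a\le x_Q,\ \ \ell_Q<b\le2\ell_Q\},
$$
where $\ell_Q$ is an integer power of $2$ and $x_Q/\ell_Q$ is a positive integer. Let $m_Q$ be the number of points of $Z$ in $Q$.

For $q=1,2,4,\dots$, let $Z_q$ consist of the points that lie in boxes with $q\le m_Q<2q$. Let $\lambda$ be the number of non-empty lists $Z_q$, with $\lambda=1$ if $Z$ is empty. For non-empty $Z$,
$$
\lambda\le1+\log_2\max_Qm_Q\le\log_2m .
$$
In particular, $\lambda=1$ if no two points share a box, or if all occupied boxes hold the same number of points.

**Proposition 1.** *If a ridge function of order at most $n$ vanishes on a list $Z$ in the open first quadrant, then $\Psi(Z_q)\le Cn$ for every $q$.*

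*Proof.* Since $|Z_q|\le n$, Lemma 4 reduces the claim to $\Phi(Z_q)\le Cn$. Let $\nu$ be the curvature of the function, and let $X$ come from an admissible $\chi$ as in (5). A box $Q$ of $Z_q$ contributes at most $m_Q(X(x_Q)/\ell_Q+1)$ to $\sum_jX(a_j)/b_j$. The boxes with $X(x_Q)\le12\ell_Q$ therefore contribute at most $13n$ in total.

Each remaining box contributes at most $4e_Q$, where $e_Q=qX(x_Q)/\ell_Q$. Its interval $I_Q=[x_Q-6\ell_Q,x_Q+6\ell_Q]$ lies in $(0,\infty)$, and
$$
\tfrac12X(x_Q)\le X\le\tfrac32X(x_Q)\qquad\text{on }I_Q.\tag{10}
$$
The box lies in the disc $|s-x_Q|\le3\ell_Q$, so Lemma 2 gives $q\le12\ell_Q\,\nu(I_Q)$. Hence $e_Q\le24\int_{I_Q}X\,d\nu$.

Go through these boxes in order of increasing size, and keep a box if its interval is disjoint from the intervals already kept. Every $I_Q$ then meets the interval of a kept box $Q'$ with $\ell_{Q'}\le\ell_Q$. By (10), $e_Q\le3e_{Q'}\ell_{Q'}/\ell_Q$. For a given $Q'$, at most 25 boxes of each size are related to it in this way, because $|x_Q-x_{Q'}|\le12\ell_Q$. Summing a geometric series over the sizes gives
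$$
\sum_Qe_Q\le150\sum_{Q'\text{ kept}}e_{Q'}\le C\int X\,d\nu\le Cn.\qquad∎
$$

**Theorem 2.** *For every plant and every $\alpha\ge0$ satisfying Assumption 1,*
$$
c\left(n_{\rm o}+\frac{\Psi(Z)}\lambda\right)\le n^\star\le C\,\big(n_{\rm o}+\Psi(Z)\big).
$$
*In particular, $n^\star\asymp n_{\rm o}+\Psi(Z)$ when $\lambda=1$.*

*Proof.* *Lower bound.* Let $H$ solve Problem 1 with closed-loop order $n$. The plant zeros in $\operatorname{Re}s>-\alpha$ cannot be cancelled, because $A$ has no roots there. Hence $H(s-\alpha)$ is a ridge function that vanishes on $Z$. Proposition 1 and (4) give $\Psi(Z)\le C\lambda n$. Also $n\ge n_{\rm o}$.

*Upper bound.* Take $\alpha'>\alpha$ so close to $\alpha$ that no plant zero has real part in $[-\alpha',-\alpha)$. Let $Z'$ be the critical list for $\alpha'$. It is a small translate of $Z$ together with at most $m/2$ points of the positive imaginary axis.

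With $k_j=1$, a point on the imaginary axis contributes at most $1$ to the sum in (1). For fixed $k_j$, translation changes each term by a factor that tends to $1$ as $\alpha'\to\alpha$, uniformly in $x$. We may therefore assume $\Psi(Z')\le2\Psi(Z)+m$.

Construct $V$ for $Z'$ by Lemma 5, with optimal $k_j$ and $T=1+\lfloor\Psi(Z')\rfloor$. Put
$$
E_0(s)=V(s)^{p_0}\prod_{z:\ \operatorname{Re}z<-\alpha'}\frac{s-z-\alpha'}s ,
$$
where $z$ runs over plant zeros. The product is a polynomial in $1/s$ with non-negative coefficients, so $E_0$ is externally positive by (8).

By Assumption 1, every plant zero is accounted for in one of the two factors. Thus the numerator of $E_0(s+\alpha')$ is divisible by $B_{\rm o}$. Its denominator is a power of $s+\alpha'$ of degree at most $p_0C_1T+m$. Lemma 1 gives the result. ∎

The theorem concerns the closed-loop order. Once $\Psi(Z)/\lambda$ exceeds a sufficiently large absolute multiple of $n_{\rm o}$, the same bounds hold for the controller order $n^\star-n_{\rm o}$, with different constants.

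### B. The location of plant zeros and the decay rate

We need one elementary lower bound on $\Psi$. Take optimal $k_j$, and let $K_Q$ be their sum over an occupied box $Q$. At $x=x_Q$, the denominators in (1) that belong to $Q$ are at most $5k_j^2\ell_Q^2$. The Cauchy–Schwarz inequality gives
$$
\Psi(Z)\ge\frac{x_Q^2}{5\ell_Q^2}\sum_{z_j\in Q}\frac1{k_j}\ge\frac{x_Q^2\,m_Q^2}{5\ell_Q^2K_Q}.
$$
Multiply by $K_Q$ and sum over the boxes. Since $\sum_QK_Q\le\Psi(Z)$ and $w_j\le x_Q/\ell_Q$ on $Q$, we obtain
$$
\Psi(Z)^2\ge\frac15\sum_Qm_Q\sum_{z_j\in Q}w_j^2.\tag{11}
$$

The next corollary ties the zeros, the order and the decay rate together, with no dependence on $\lambda$.

**Corollary 1 (Sum rule).** *Every solution to Problem 1 with closed-loop order $n$ satisfies*
$$
\sum_{z:\ \operatorname{Im}z>0}\left(\frac{(\operatorname{Re}z+\alpha)_+}{\operatorname{Im}z}\right)^2\le Cn^2,\tag{12}
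$$
*where $z$ runs over the zeros of $H$. With $\alpha=0$, the same inequality holds for every ridge function of order $n$. Moreover,*
$$
c\,\Big(n_{\rm o}+\Big(\sum_jw_j^2\Big)^{1/2}\Big)\le n^\star\le C\,\Big(n_{\rm o}+\sum_jw_j\Big).\tag{13}
$$

*Proof.* Consider the list of all zeros of a ridge function of order at most $n$ in the open first quadrant. Apply (11) and Proposition 1 to each of its parts $Z_q$. This gives $\sum_{Z_q}w_j^2\le Cn^2/q$. Summing over $q=1,2,4,\dots$ proves the claim for ridge functions. Applying it to $H(s-\alpha)$ proves (12) and the lower bound in (13).

For a single point, maximizing over $x$ gives
$$
\sup_{x>0}\frac{kx^2}{(x-a)^2+k^2b^2}=k+\frac{w^2}k,\qquad w=\frac ab.\tag{14}
$$
With $k=\lceil w\rceil$, this is at most $2w+1$. The upper bound in (13) follows from (4) and Theorem 2. ∎

The lower bound in (13) is the true order when the zeros are spread out.

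**Corollary 2 (Square-root law).** *If the critical list can be ordered so that $a_{j+1}\ge2a_j$, then*
$$
n^\star\asymp n_{\rm o}+\Big(\sum_jw_j^2\Big)^{1/2}.
$$

*Proof.* We may assume that $Z$ is non-empty. Put $w_*=(\sum_jw_j^2)^{1/2}$ and $k_j=\lceil w_j^2/w_*\rceil$, so that $\sum_jk_j\le w_*+|Z|$.

Fix $x>0$. At most two of the $a_j$ lie in $(x/2,2x)$. By (14), each of them contributes at most $k_j+w_*$ to (1). Every other point has $|x-a_j|\ge x/2$ and contributes at most $4k_j$. Hence $\Psi(Z)\le6w_*+4|Z|$. Apply Theorem 2 and (13). ∎

In the following examples, $\alpha=0$.

**Example 1 (Zeros on a ray).** Let the plant have $q$ right half-plane pairs, all with $a_j/b_j=w$ and with real parts at least an octave apart. Then $n^\star\asymp n_{\rm o}+\sqrt q\,w$. The sum that appears in the sufficient order of [5] is $qw^2$. □

**Example 2 (A repeated pair).** Now let the $q$ pairs coincide. Then $\lambda=1$, and (11) gives $\Psi\ge qw/\sqrt5$. Theorem 2 and (13) yield $n^\star\asymp n_{\rm o}+qw$, so the upper bound in (13) is also attained. Comparing with Example 1 shows that the arguments of the zeros alone do not determine the order, even up to a constant. □

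**Example 3 (The logarithm).** Let $q=2^J-1$ with $J\ge2$. Consider two plants of order $2q$ whose zeros are, respectively,
$$
q\pm il\qquad\text{and}\qquad q+10l\pm il,\qquad l=1,\dots,q .
$$
By (4) and (14), both have $\Psi\le Cq\log q$.

For the first plant, evaluate (1) at $x=q$ and as $x\to\infty$. With optimal $k_l$,
$$
\Psi^2\ge\Big(\sum_lk_l\Big)\Big(\sum_l\frac{q^2}{k_ll^2}\Big)\ge q^2\Big(\sum_l\frac1l\Big)^2 .
$$
So $\Psi\asymp q\log q$. However, these zeros already form a ladder. Apply Lemma 5 to the single point $q+1+i$, with $k=q$ and $T=5q$. Then $V(s+1)^{p_0}$ is stable and externally positive, and it vanishes at all plant zeros. Lemma 1 gives $n^\star\asymp q$.

For the second plant, let $\nu$ be the curvature of a solution of order $n$. For $0\le j<J$, at least $2^j$ zeros lie within $6\cdot2^j$ of $q+15\cdot2^j$. Lemma 2 gives
$$
\nu\big([q+3\cdot2^j,\ q+27\cdot2^j]\big)\ge1/24 .
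$$
These intervals lie in $[q,28q]$, and no point belongs to more than four of them. Thus $\nu([q,28q])\ge J/96$. Lemma 3 with $X(x)=\big(\min(q/2,\,x-q/2,\,29q-x)\big)_+$ gives $n\ge cqJ$. Hence $n^\star\asymp\Psi\asymp q\log q$.

The two plants have comparable values of $\Psi$, while their minimum orders differ by a factor comparable to $\log m$. So each bound in Theorem 2 is attained up to constants. □

## V. Conclusion

We studied the order needed for monotonic tracking when the structure of the linear controller is unrestricted. For every feasible single-input single-output plant and decay rate, a magnitude inequality determines the minimum closed-loop order up to an absolute factor. The explicit quantity $n_{\rm o}+\Psi$ determines it up to absolute constants and the crowding factor $\lambda$, which is at most logarithmic in the number of zeros.

The costs $a_j/b_j$ of the critical zeros add in quadrature when the zeros are octaves apart, and they add linearly when the zeros coincide. The best constants remain open, as does an explicit formula that is correct up to constants for arbitrarily crowded zeros.

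## References

[1] M. M. Seron, J. H. Braslavsky, and G. C. Goodwin, *Fundamental Limitations in Filtering and Control*. Springer, 1997.

[2] S. Darbha, "On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response," *Automatica*, vol. 39, 2003.

[3] L. Ntogramatzidis *et al.*, "Globally monotonic tracking control of multivariable systems," arXiv:1402.5181, 2014.

[4] S. Gulgonul, "Closed-form PI and PID tuning of all-pole plants up to third order for monotonic minimum-settling step responses," arXiv:2606.02868, 2026.

[5] H. Taghavian, "Fundamental limitations of monotonic tracking systems," arXiv:2508.08844, 2025.

[6] H. Poincaré, "Sur les équations algébriques," *C. R. Acad. Sci. Paris*, vol. 97, 1883.

[7] D. R. Curtiss, "Recent extensions of Descartes' rule of signs," *Ann. of Math.*, vol. 19, 1918.

[8] H. Hong and B. Riggs, "Optimality of Curtiss bound on Poincaré multiplier for positive univariate polynomials," arXiv:2301.00331, 2023.

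[9] T. Kepka and M. Korbelář, "The lowest-degree polynomials with non-negative coefficients," arXiv:1210.6868, 2012.

[10] N. Obrechkoff, "Sur un problème de Laguerre," *C. R. Acad. Sci. Paris*, vol. 177, 1923.

[11] V. De Angelis, "Asymptotic expansions and positivity of coefficients for large powers of analytic functions," *Int. J. Math. Math. Sci.*, no. 16, pp. 1003–1025, 2003.

[12] M. Michelen and J. Sahasrabudhe, "A characterization of polynomials whose high powers have non-negative coefficients," *Discrete Analysis*, 2020, arXiv:1910.06890.

[13] W. Bergweiler and A. Eremenko, "Distribution of zeros of polynomials with positive coefficients," *Ann. Acad. Sci. Fenn. Math.*, vol. 40, pp. 375–383, 2015.

[14] Ju. V. Linnik and I. V. Ostrovskii, *Decomposition of Random Variables and Vectors*. American Mathematical Society, 1977.

[15] M. Michelen and J. Sahasrabudhe, "Central limit theorems and the geometry of polynomials," arXiv:1908.09020, 2019.

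[16] A. Beurling and P. Malliavin, "On Fourier transforms of measures with compact support," *Acta Math.*, vol. 107, 1962.

[17] N. S. Landkof, *Foundations of Modern Potential Theory*. Springer, 1972.

## Appendix

### A. Proof of Lemma 3

We replace $X$ by a sum of semicircles, against which each zero of $H$ contributes a bounded amount.

Fix a compact set $\mathcal K\subset\{X>0\}$. To each $x_0\in\mathcal K$ attach the interval with center $x_0$ and radius $X(x_0)/2$, which lies in $(0,\infty)$. The open middle halves of these intervals cover $\mathcal K$. Choose a minimal finite subcover, so that no point lies in more than two of its members. Let $I_j=[x_j-r_j,x_j+r_j]$ be the corresponding full intervals.

On $I_j$ we have $r_j\le X\le3r_j$. If $x\in I_j$, the middle half of $I_j$ therefore has length at least $X(x)/3$ and lies within $3X(x)/2$ of $x$. So no point lies in more than 18 of the $I_j$.

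Put $S_j(x)=\big(r_j^2-(x-x_j)^2\big)_+^{1/2}$ and $S=\sum_jS_j$. Then
$$
S\le18X\ \text{ everywhere},\qquad S\ge X/4\ \text{ on }\mathcal K .
$$
Differentiating the Cauchy transform of a semicircle gives, for $\zeta\notin I_j$,
$$
-\int\frac{S_j(x)}{(x-\zeta)^2}\,dx=\pi f_j(\zeta),\qquad f_j(\zeta)=1-\frac{\zeta-x_j}{\sqrt{(\zeta-x_j)^2-r_j^2}},
$$
where the branch is chosen so that $f_j(\infty)=0$.

The function $f_j$ belongs to the Hardy space $H^{3/2}$ of the upper half-plane, so $\operatorname{Re}f_j$ is the Poisson integral of its boundary values. These equal $1$ inside $I_j$ and are negative outside. Hence $\sum_j\operatorname{Re}f_j\le18$ in the upper half-plane. By symmetry and continuity, this holds for every $\zeta\notin(0,\infty)$, and in particular at every zero of $H$.

Every pole of $H$ is at distance at least $x$ from a point $x>0$. Consequently
$$
\varphi''(x)\le\frac n{x^2}-\sum_\zeta\operatorname{Re}\frac1{(x-\zeta)^2},
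$$
where $\zeta$ runs over the at most $n$ zeros of $H$. Integrating against $S$ gives
$$
\frac14\int_{\mathcal K}X\,d\nu_H\le\int S\,d\nu_H\le18n\int\frac{X(x)}{x^2}\,dx+18\pi n .
$$
Let $\mathcal K$ exhaust $\{X>0\}$. ∎

### B. Proof of Lemma 4

Assume $M=|Z|\ge1$, and write $\Phi=\Phi(Z)$ and $\xi_j=\log a_j$. By scaling, every Lipschitz integrable function $\chi\ge0$ satisfies
$$
\sum_jw_j\chi(\xi_j)\le\Phi\cdot\Big(\operatorname{Lip}\chi+\int\chi\Big),\tag{15}
$$
where $\operatorname{Lip}\chi$ is its Lipschitz constant.

*Step 1: choosing the ladder heights.* Put $\mu=2400(M+\Phi)$. For variables $L_j\ge1/w_j$, write $\omega_j=\xi_j+iL_j$ and minimize
$$
\mu\sum_jw_jL_j-\frac12\sum_{j,l}w_jw_l\log|\omega_j-\bar\omega_l| .
$$
This function is smooth on its closed domain and tends to infinity with $\max_jL_j$, so a minimizer exists. The first-order conditions are
$$
\sum_lw_l\frac{L_j+L_l}{|\omega_j-\bar\omega_l|^2}\le\mu,\qquad\text{with equality if }L_j>1/w_j.\tag{16}
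$$

Given $\xi\in\mathbb R$, let $\omega_j$ be the point nearest to $\xi$. Then
$$
|\omega_j-\bar\omega_l|\le|\omega_j-\xi|+|\xi-\bar\omega_l|\le2|\xi-\omega_l|\qquad\text{for all }l.\tag{17}
$$
Together with (16), this gives
$$
\sum_l\frac{w_lL_l}{|\xi-\omega_l|^2}\le4\mu\qquad(\xi\in\mathbb R).\tag{18}
$$

*Step 2: bounding $\Lambda=\sum_jw_jL_j$.* Call $j$ *free* if $L_j>1/w_j$, and put $I_j=[\xi_j-L_j,\xi_j+L_j]$. Go through the free indices in order of decreasing $L_j$, keeping an index if its interval is disjoint from those already kept. Let $\mathcal S$ be the set of kept indices, and put $\Sigma=\sum_{j\in\mathcal S}L_j^2$.

For each free $l$ there is $j\in\mathcal S$ with $L_j\ge L_l$ and $|\xi_j-\xi_l|\le2L_j$. The function $\max_{j\in\mathcal S}(3L_j-|\xi-\xi_j|)_+$ is therefore at least $L_l$ at $\xi_l$. It is 1-Lipschitz, and its integral is at most $9\Sigma$. Each index that is not free contributes $1$ to $\Lambda$. So (15) gives
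$$
\Lambda\le M+\Phi\,(1+9\Sigma).\tag{19}
$$

We claim that $\Sigma\le1$, and may assume that $\mathcal S$ is non-empty. If $L_j\le L_l$ and $\xi\in I_j$, then $|\xi-\omega_l|\le2|\omega_j-\bar\omega_l|$. The kept intervals are disjoint, so for each $l$,
$$
\sum_{j\in\mathcal S,\ L_j\le L_l}\frac{L_j^2}{|\omega_j-\bar\omega_l|^2}\le2L_l\int_{\mathbb R}\frac{d\xi}{|\xi-\omega_l|^2}=2\pi .
$$
By symmetry, $\sum_{j,l\in\mathcal S}L_j^2L_l^2/|\omega_j-\bar\omega_l|^2\le4\pi\Sigma$.

Let $\mathcal S'$ consist of those $j\in\mathcal S$ for which $\sum_{l\in\mathcal S}L_l^2/|\omega_j-\bar\omega_l|^2\le8\pi$. Markov's inequality gives $\sum_{j\in\mathcal S'}L_j^2\ge\Sigma/2$. Define
$$
\tau(\xi)=\sum_{j\in\mathcal S'}\frac{L_j^2}{|\xi-\omega_j|^2},\qquad\psi(\xi)=\sum_{j\in\mathcal S'}\frac{L_j^3}{|\xi-\omega_j|^2}.
$$
The nearest-point argument (17), applied within $\mathcal S'$, gives $\tau\le32\pi$. Direct calculation gives $|\psi'|\le\tau$ and $\int\psi\le\pi\Sigma$.

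Multiply the equality in (16) by $L_j^2$ and sum over $j\in\mathcal S'$. Using $|\omega_j-\bar\omega_l|\ge|\omega_j-\xi_l|$, then (15) and (19), we get
$$
\begin{aligned}
\frac{\mu\Sigma}2&\le\sum_lw_l\big(\psi(\xi_l)+L_l\tau(\xi_l)\big)\\
&\le\Phi\,(32\pi+\pi\Sigma)+32\pi\Lambda\\
&\le(M+\Phi)(64\pi+289\pi\Sigma).
\end{aligned}
$$
Thus $1200\Sigma\le202+908\Sigma$, which proves the claim. By (19), $\Lambda\le M+10\Phi$.

*Step 3: rounding.* Put $k_j=\lceil w_jL_j\rceil$. Since $w_jL_j\ge1$, we have $k_j\le2w_jL_j$. Also $k_jb_j\ge a_jL_j$. For $x=e^\xi$ and $t=\xi-\xi_j$,
$$
\frac{x^2}{(x-a_j)^2+k_j^2b_j^2}\le\frac1{(1-e^{-t})^2+L_j^2e^{-2t}}\le3+\frac{e^2}{|\xi-\omega_j|^2}.
$$
The last inequality follows by treating $|t|\ge1$ and $|t|\le1$ separately. With (18), we conclude that
$$
\Psi(Z)\le6\Lambda+8e^2\mu\le C(M+\Phi).\qquad∎
$$

### C. Proof of Lemma 5

*Step 1: one ladder.* Let $P(s)=\prod_{l=1}^k((s-a)^2+l^2b^2)$. For real $x$, put $d=|x-a-ib|$ and $D=|x-a-ikb|$. We show that for all real $x$ and $y$,
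$$
\log\frac{|P(x+iy)|}{P(x)}+\frac12\log\Big(1+\frac{y^2}{d^2}\Big)\le20k\log\Big(1+\frac{y^2}{D^2}\Big),\tag{20}
$$
$$
(\log P)''(x)\le C\Big(\frac1{d^2}+\frac k{D^2}\Big).\tag{21}
$$
By translation and scaling, assume $a=0$ and $b=1$. Then $d^2=x^2+1$ and $D^2=x^2+k^2$. Write $s=x+iy$ and $\mathcal L=\log(1+y^2/D^2)$. We use
$$
x^2+l^2-y^2\le|s^2+l^2|\le x^2+l^2+y^2 .\tag{22}
$$

*Case 1: $|x|\ge k/2$.* Here $x^2+l^2\ge D^2/5$, so $\log(1+y^2/(x^2+l^2))\le5\mathcal L$ for every $l\ge1$. The left side of (20) is at most $5(k+\frac12)\mathcal L$.

*Case 2: $|x|<k/2\le|y|$.* Here $\mathcal L\ge\log(6/5)>1/6$. For $l\le k$ we have $x^2+l^2\ge l^2D^2/k^2$, so
$$
\log\Big(1+\frac{y^2}{x^2+l^2}\Big)\le\mathcal L+2\log\frac kl .
$$
Since $\sum_{l\le k}\log(k/l)\le k$, the left side of (20) is at most $\frac32k\mathcal L+3k\le20k\mathcal L$.

*Case 3: $|x|,|y|<k/2$.* Let $\Theta(s)=\sinh(\pi s)/(\pi s)=\prod_{l\ge1}(1+s^2/l^2)$. By (22),
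$$
\frac{|P(s)|}{P(x)}=\frac{|\Theta(s)|}{\Theta(x)}\prod_{l>k}\frac{x^2+l^2}{|s^2+l^2|}\le\frac{|\Theta(s)|}{\Theta(x)}\prod_{l>k}\Big(1-\frac{y^2}{l^2}\Big)^{-1}\le\frac{|\Theta(s)|}{\Theta(x)}\,e^{2y^2/k}.
$$
In this range, $2y^2/k\le5k\mathcal L$.

We have $\Theta(x)^2\ge1+x^2$ and $\sin^2(\pi y)/\pi^2\le y^2/(1+y^2)$. The latter follows from the sine product when $|y|\le1$, and it is trivial otherwise. Since $|\sinh\pi s|^2=\sinh^2\pi x+\sin^2\pi y$, for $s\ne0$ we obtain
$$
\frac{|\Theta(s)|^2}{\Theta(x)^2}=\frac{x^2+\Theta(x)^{-2}\sin^2(\pi y)/\pi^2}{x^2+y^2}\le\frac{x^2+y^2/(1+x^2+y^2)}{x^2+y^2}=\Big(1+\frac{y^2}{d^2}\Big)^{-1}.
$$
This completes the proof of (20).

For (21), note that $|(\log(x^2+l^2))''|\le2/(x^2+l^2)$. If $|x|\ge k/2$, this gives $(\log P)''\le10k/D^2$. Otherwise it gives $(\log P)''\le(\log\Theta)''+2/k$, where $2/k\le3k/D^2$ and
$$
(\log\Theta)''(x)=\frac1{x^2}-\frac{\pi^2}{\sinh^2\pi x}\le\frac C{1+x^2}.
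$$

*Step 2: all ladders.* Take $C_1=41$, and let $d_j,D_j$ be the distances for the $j$th ladder. The hypothesis says $\sum_jk_j/D_j^2\le T/x^2$. Letting $x\to\infty$ gives $\sum_jk_j\le T$, so $V$ is strictly proper. Concavity of the logarithm gives
$$
\sum_jk_j\log\Big(1+\frac{y^2}{D_j^2}\Big)\le T\log\Big(1+\frac{y^2}T\sum_j\frac{k_j}{D_j^2}\Big)\le T\log\Big(1+\frac{y^2}{x^2}\Big).
$$
Sum (20) over the ladders and add the contribution of $s^{-41T}$. This gives
$$
\log\frac{|V(x+iy)|}{V(x)}\le-\frac12\sum_j\log\Big(1+\frac{y^2}{d_j^2}\Big)-\frac T2\log\Big(1+\frac{y^2}{x^2}\Big)\le-\frac12\log\big(1+\Gamma(x)y^2\big),
$$
which is (6).

In the same way, (21) gives $(\log V)''\le C\Gamma$. If $r\le\frac12\Gamma(x)^{-1/2}$, then $r\le x/2$ and $r\le d_j/2$ for all $j$. Hence $\Gamma\le4\Gamma(x)$ on $[x-r,x+r]$, and (7) follows. ∎

### D. Proof of Lemma 6

Let $\varphi=\log E$ on $(0,\infty)$. Fix $x>0$, take the corresponding $r$, and put
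$$
g(\zeta)=\frac{E(x+r\zeta)}{E(x)}\,e^{-\varphi'(x)r\zeta}.
$$
By (3), $|g|\le e^K$ on the closed unit disc. Also $g(0)=1$, $g'(0)=0$, and the Taylor coefficients of $g$ are real. Cauchy's estimates give
$$
\big|g(i\eta)-(1-\beta\eta^2)\big|\le2e^K|\eta|^3\qquad(|\eta|\le\tfrac12)
$$
for a real number $\beta\le e^K$. The hypothesis $|g(i\eta)|\le(1+\delta^2\eta^2)^{-1/2}$ forces $\beta\ge\delta^2/2$.

It follows that, as $p\to\infty$, the difference $g(iv/\sqrt p)^p-e^{-\beta v^2}$ tends to zero uniformly for $v$ in any bounded interval. The rate depends only on $\delta$, $K$ and that interval. For $p\ge2$ and all real $v$,
$$
|g(iv/\sqrt p)|^p\le\Big(1+\frac{\delta^2v^2}p\Big)^{-p/2}\le\Big(1+\frac{\delta^2v^2}2\Big)^{-1},
$$
and $e^{-\beta v^2}$ obeys the same integrable bound. Therefore
$$
\sqrt p\int_{\mathbb R}g(i\eta)^p\,d\eta-\sqrt{\pi/\beta}\longrightarrow0
$$
at a rate that depends only on $\delta$ and $K$. The integral is real, and $\sqrt{\pi/\beta}\ge e^{-K/2}$. So there is $p=p(\delta,K)\ge2$ for which the integral is positive, for every $E$ and $x$ allowed by the lemma.

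Let $h$ be the impulse response of $E^p$, and fix $t>0$. The function $-\varphi'$ is continuous. It tends to $+\infty$ at $0$ because $E$ has a pole there, and it tends to $0$ at infinity. We can therefore choose $x$ with $t=-p\varphi'(x)$. Laplace inversion along $\operatorname{Re}s=x$ gives
$$
h(t)=\frac1{2\pi}\int_{\mathbb R}E(x+iy)^pe^{(x+iy)t}\,dy=\frac{rE(x)^pe^{xt}}{2\pi}\int_{\mathbb R}g(i\eta)^p\,d\eta>0 .
$$
Since $E^p$ is strictly proper, $h$ has no impulse at $t=0$. ∎
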